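\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\Xh}{\hat X}

\title{\large\bfseries Why Linear VAEs Perform PCA: A Proof by Shearing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A linear autoencoder is indifferent to the choice of latent axes. A linear
Variational Autoencoder (VAE) is not: Zietlow, Rol\'inek and Martius showed that
its stochastic loss selects the principal directions. Their proof imports an
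orthogonality theorem for the decoder and then finds the alignment from the
equality case of a determinant inequality. We obtain both conclusions from one
elementary step. We add a multiple of one decoder column to another, compensate
in the latent means, and leave the noise alone. Optimality under this shear gives
\textbf{an identity that is symmetric in the two coordinates except for one noise
variance}, so both of its sides must vanish. The proof is self-contained, uses no
determinant or matrix inequality, and covers prescribed as well as learned noise.
\end{abstract}

\section{Introduction}

Principal Component Analysis (PCA) describes data by a subspace together with a
distinguished basis of it. Linear autoencoders find the subspace but not the
basis \citep{baldi}. VAEs \citep{kingma} and $\beta$-VAEs \citep{higgins} do
prefer particular latent axes, and this preference is a common explanation for
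their ability to disentangle.

For linear models, \citet[Theorem~1]{zietlow} identify the preferred axes. Fix
the reconstructions and the value of the KL loss, and minimize the error caused
by the latent noise. Then, in the singular value decomposition (SVD)
$U\Sigma V^\top$ of the decoder, $V$ is a signed permutation matrix and $U$
consists of principal directions.

This paper gives a simpler proof of that theorem. An autoencoder writes the
matrix of reconstructions as a sum of rank-one terms $z_jm_j^\top$, one for each
latent coordinate. Such a sum is an SVD as soon as the $z_j$ are orthogonal and
the $m_j$ are orthogonal. We read off \textbf{both orthogonality relations from a
single derivative}, and never optimize over $U$, $\Sigma$ or $V$. The theorem is
stated in Sec.~\ref{sec:statement} and its entire proof is Sec.~\ref{sec:proof}.

\section{Related work}

Three lines of work are relevant: i) the polarized regime, where the theorem
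originates; ii) exact solutions of linear models; and iii) optimality conditions
that come from changing the latent basis.

\paragraph{The polarized regime.}
\citet{rolinek} prove that optimal decoders have orthogonal columns, using the
AM--GM and Hadamard inequalities. \citet{zietlow} take their claim about $V$ from
this result. To find $U$, they normalize the latent means, rewrite the loss as a
trace involving the reconstructions, bound the trace by a determinant, and apply
uniqueness of the SVD to the equality case. Our argument replaces both stages.

\paragraph{Exact solutions of linear models.}
For the full VAE objective, \citet{dai} and \citet{lucas} reduce the linear case
to probabilistic PCA, which was solved by \citet{tipping}. \citet{wang} whiten
the data, eliminate the encoder and optimize over the SVD of the decoder.
\citet{bao} recover individual principal directions from non-uniform weight
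decay and relate this model to linear VAEs. They first prove that the encoder is
the transposed decoder, and then apply plane rotations to the classification of
critical points by \citet{kunin}. \citet{iglesias} show that the SVD is an optimal
factorization for a bilinear form of the weighted nuclear norm. We need none of
these reductions or classifications.

\paragraph{Changing the latent basis.}
Two ingredients of our proof are familiar. Invariance of a matrix product under a
change of inner basis leads to balance relations between the Gram matrices of its
factors \citep[see, e.g.,][]{du}. Distinct weights force off-diagonal entries to
vanish at a critical point, as in \citet{brockett}. Perturbations that preserve
the product also appear in Bayesian matrix factorization \citep{nakajima}. For
VAEs, \citet[Sec.~2.3]{kalinin} differentiates along affine maps of the whole
posterior. A diagonal posterior then admits only coordinatewise shifts and
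rescalings, which, as he notes, do not force cross-covariances to vanish. We
transform the means without the noise, which makes shears admissible.

\section{Background}

\subsection{Linear Variational Autoencoders}

Let $x^{(1)},\dots,x^{(n)}\in\R^p$ be centered data, and let $\E_i$ denote the
average over $i$. A linear VAE with $d$ latent coordinates encodes $x^{(i)}$ as
$\mu^{(i)}+\varepsilon^{(i)}$ and decodes with a matrix $M\in\R^{p\times d}$. Here
$\mu^{(i)}=M_Ex^{(i)}$, and the coordinates of $\varepsilon^{(i)}$ are independent
centered Gaussians with variances $\sigma_{ij}^2>0$.

Let $X$, $Z$ and $\Xh$ have the rows $x^{(i)}$, $\mu^{(i)}$ and $M\mu^{(i)}$, each
divided by $\sqrt n$. Write $z_j$ and $m_j$ for the columns of $Z$ and $M$. Then
\begin{equation}\label{eq:factor}
  \Xh=ZM^\top=\sum_{j=1}^d z_jm_j^\top .
\end{equation}
Linearity of the encoder means exactly that each $z_j$ lies in the column space
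of $X$. We may therefore replace the $z_j$ by linear combinations of themselves.

\subsection{The Objective in the Polarized Regime}

The expected squared reconstruction error is the sum of the deterministic loss
$\norm{X-\Xh}_F^2$ and the stochastic loss
\begin{equation}\label{eq:J}
  J=\E_i\,\E\norm{M\varepsilon^{(i)}}^2=\sum_j v_j\norm{m_j}^2,
  \qquad v_j=\E_i\,\sigma_{ij}^2 .
\end{equation}
In the polarized regime of \citet{rolinek}, the KL loss is replaced by
\begin{equation}\label{eq:T}
  \mathcal L_{\approx\mathrm{KL}}
  =\E_i\sum_j\Bigl((\mu^{(i)}_j)^2-\log\sigma_{ij}^2\Bigr)
  =T-\E_i\sum_j\log\sigma_{ij}^2,
  \qquad T=\sum_j\norm{z_j}^2 .
\end{equation}

\section{Methods}

We state the theorem and then describe the identity behind it. Proofs are in the
supplementary material.

\subsection{Connection to PCA}\label{sec:statement}

Fix a constant $c$ and the reconstruction matrix $\Xh\ne0$ of some linear
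autoencoder with $d$ latent coordinates. The problem of \citet{zietlow} is
\begin{equation}\label{eq:problem}
  \min\ J\qquad\text{s.t.}\qquad
  ZM^\top=\Xh,\quad \mathcal L_{\approx\mathrm{KL}}=c .
\end{equation}
The encoder and the decoder vary. The variances $\sigma_{ij}^2$ are either
\emph{prescribed} or \emph{learned}, that is, optimized as well.

\begin{theorem}[Linear VAEs perform PCA]\label{thm:main}
For any data $X$, take a minimizer of \eqref{eq:problem}, with prescribed or
learned noise, at which $v_1,\dots,v_d$ are distinct. Discard the zero columns of
$M$ (there are none if $\rank\Xh=d$). Then in every thin SVD $M=U\Sigma V^\top$,
\begin{enumerate}
\item[(i)] $V$ is a signed permutation matrix;
\item[(ii)] $U=V_{\Xh}$ for a compact SVD
$\Xh=U_{\Xh}\Sigma_{\Xh}V_{\Xh}^\top$, up to the order of the columns.
\end{enumerate}
\end{theorem}

Fixed reconstructions and distinct variances are the assumptions of the original
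theorem; Sec.~\ref{sec:setting} compares the formulations. For learned noise,
Proposition~\ref{prop:ties} also describes the minimizers when variances coincide.

\subsection{The Balance Identity}

Tilting $m_j$ towards $m_k$ changes the stochastic loss at a rate proportional to
$v_j\ip{m_j}{m_k}$. The compensating change of the latent means affects the KL
loss at a rate proportional to $\ip{z_j}{z_k}$. At a minimizer the two effects
balance:
\begin{equation}\label{eq:balance}
  T\,v_j\,\ip{m_j}{m_k}=J\,\ip{z_j}{z_k}\qquad\text{for all }j,k.
\end{equation}
Tilting $m_k$ towards $m_j$ gives the same equation with $v_k$ in place of $v_j$.
\textbf{If the two variances differ, both inner products are zero.}

This does the work of the orthogonality theorem and the trace--determinant
argument together. There is no lower bound to find and no equality case to
analyze. It also explains why prescribed noise needs no separate treatment. The
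determinant bound is attained only if the variances are inversely proportional to
the squared singular values of $\Xh$, whereas \eqref{eq:balance} holds for any
variances.

\section{Conclusion}

A linear VAE performs PCA because the two shears of a pair of latent coordinates
have the same first-order effect on the KL loss, while the stochastic loss weights
them by different variances. The polarized approximation plays no part in this.
For the exact loss $\norm{X-\Xh}_F^2+J+\beta\mathcal L_{\mathrm{KL}}$, in which the
means contribute $T/2$ to $\mathcal L_{\mathrm{KL}}$, the expansion
\eqref{eq:expand} below gives $2v_j\ip{m_j}{m_k}=\beta\ip{z_j}{z_k}$. So for
$\beta>0$ the same two orthogonality relations hold at every stationary point with
distinct variances.

\newpage
\appendix
\begin{center}\Large Supplementary Material\end{center}

\section{Proofs}

\subsection{The Formal Setting}\label{sec:setting}

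\citet{zietlow} give the hypotheses of their theorem in their Sec.~A.1. These
correspond to ours as follows.

\paragraph{Reconstructions.}
They fix $\Xh$, and the matrix called $V_X$ in their proof comes from the SVD of
$\Xh$. They write $U=V_X^\top$ because $U$ acts on rows there. If $\Xh$ is $X$ or
a truncated SVD of $X$, as it is when the deterministic loss is minimal, then
$X^\top X$ and $\Xh^\top\Xh$ agree on the row space of $\Xh$. The columns of $U$
are then leading principal directions of $X$ itself.

\paragraph{Variances.}
They assume distinct noise variances and order the latent coordinates by them. We
only use that the averages $v_j$ are distinct.

\paragraph{Normalization.}
They impose $\diag(Z^\top Z)=\mathbf 1$, which they justify by rescaling the means
together with the noise. Our proof does not use this condition.
Lemma~\ref{lem:norm} shows that, for learned noise, imposing it leaves the
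minimizers unchanged. The closing remark treats the variant in which it is imposed
with the noise frozen.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Keep the noise at its value in the given minimizer $(Z,M)$. The KL constraint then
just fixes $T$. Since $\Xh\neq0$, we have $J,T>0$.

\paragraph{The balance identity.}
The pair $(Z,M)$ minimizes the product $JT$ among all encoder--decoder pairs with
reconstruction $\Xh$. Indeed, if $(Z',M')$ has values $J',T'$ and $a=\sqrt{T/T'}$,
then $(aZ',M'/a)$ is feasible, so its loss $J'T'/T$ is at least $J$.

For $j\ne k$, apply the shear
\[
  m_j\mapsto m_j+t\,m_k,\qquad z_k\mapsto z_k-t\,z_j .
\]
It adds and subtracts $t\,z_jm_k^\top$ in \eqref{eq:factor}, so it preserves $\Xh$.
For $j=k$, multiply $m_j$ by $1+t$ and divide $z_j$ by $1+t$ instead. In both cases
$J$ and $T$ become
\begin{equation}\label{eq:expand}
  J+2t\,v_j\ip{m_j}{m_k}+O(t^2)
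  \qquad\text{and}\qquad
  T-2t\,\ip{z_j}{z_k}+O(t^2).
\end{equation}
Their product is minimal at $t=0$, so its linear term vanishes. This is
\eqref{eq:balance}:
\[
  T\,v_j\,\ip{m_j}{m_k}=J\,\ip{z_j}{z_k}.
\]

\paragraph{Orthogonality.}
For $j\ne k$, subtract the same identity with $j$ and $k$ exchanged. We get
$(v_j-v_k)\ip{m_j}{m_k}=0$. Hence $\ip{m_j}{m_k}=0$, and then $\ip{z_j}{z_k}=0$.
The case $j=k$ shows that $z_j\ne0$ whenever $m_j\neq0$. Therefore
\begin{equation}\label{eq:svd}
  \Xh=\sum_{j:\,m_j\ne0}\norm{z_j}\norm{m_j}\;
  \frac{z_j}{\norm{z_j}}\Bigl(\frac{m_j}{\norm{m_j}}\Bigr)^{\!\top}
\end{equation}
is a compact SVD of $\Xh$.

\paragraph{Reading off $V$ and $U$.}
The nonzero $m_j$ have distinct lengths. For suppose
$\norm{m_j}=\norm{m_k}\ne0$ with $j\ne k$. Swapping $(z_j,m_j)$ with $(z_k,m_k)$
preserves $\Xh$, $J$ and $T$, so it gives another minimizer. The diagonal case of
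\eqref{eq:balance}, before and after the swap, yields
$Tv_j\norm{m_j}^2=J\norm{z_j}^2=Tv_k\norm{m_j}^2$, contradicting $v_j\ne v_k$.

With the zero columns discarded, $M^\top M=V\Sigma^2V^\top$ is thus diagonal with
distinct positive entries. Its unit eigenvectors are the signed coordinate
vectors, which proves (i). The columns of $U=MV\Sigma^{-1}$ are then the vectors
$\pm m_j/\norm{m_j}$, and \eqref{eq:svd} proves (ii). \qed

\subsection{Auxiliary Statements}

The proof above uses nothing from this subsection. Here we check that the
normalization is harmless, that minimizers exist, and what happens when variances
coincide.

For learned noise, only $\rank\Xh=d$ is of interest. If the rank is smaller, factor
$\Xh$ with unit vectors $z_j$ and with $m_d=0$. Let the noise of coordinate $d$
grow and the remaining noise shrink, keeping the constraint. Then $J\to0$, so there
is no minimizer, with or without normalization.

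\begin{lemma}[Normalization is automatic]\label{lem:norm}
Let the noise be learned and $\rank\Xh=d$. For every feasible point of
\eqref{eq:problem} that violates $\diag(Z^\top Z)=\mathbf 1$, there is a feasible
point that satisfies it and has smaller loss. Hence imposing this condition does
not change the set of minimizers.
\end{lemma}

\begin{proof}
By the rank assumption, $r_j=\norm{z_j}>0$. Divide $z_j$ and all $\sigma_{ij}$ by
$r_j$, and multiply $m_j$ by $r_j$. This preserves $\Xh$ and $J$, and lowers
$\mathcal L_{\approx\mathrm{KL}}$ by $\delta=\sum_j(r_j^2-1-\log r_j^2)$, which is
positive unless all $r_j=1$. Multiplying every variance by $e^{-\delta/d}$ restores
the constraint and multiplies $J$ by $e^{-\delta/d}$.
\end{proof}

\begin{lemma}[Existence]
Problem \eqref{eq:problem} has a minimizer if the noise is prescribed and the
problem is feasible, or if the noise is learned and $\rank\Xh=d$.
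\end{lemma}

\begin{proof}
For prescribed noise, $T$ is fixed and $\norm{m_j}^2\le J/v_j$, so the sublevel
sets of $J$ are compact in $(Z,M)$.

For learned noise, the constraint can be met by scaling the variances. By
Lemma~\ref{lem:norm}, it suffices to consider feasible points with all
$\norm{z_j}=1$ and $J\le J_0$, for a large $J_0$. The matrix $\Xh-z_jm_j^\top$ has
rank below $d$. So $\norm{m_j}$ is at least the Frobenius distance from $\Xh$ to the
closed set of such matrices, which is positive. Thus $J\le J_0$ bounds all variances
from above. The sum of their logarithms is fixed, so they are also bounded away from
zero, and then $J\le J_0$ bounds $M$. Again the set is compact.
\end{proof}

\begin{prop}[Learned noise, ties allowed]\label{prop:ties}
Let the noise be learned and $\rank\Xh=d$. Every minimizer of \eqref{eq:problem}
has $Z=U_{\Xh}$ and $M=V_{\Xh}\diag(s_1,\dots,s_d)$ for a compact SVD of $\Xh$, with
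the singular values $s_j$ in some order, and $\sigma_{ij}^2=J/(d\,s_j^2)$. In
particular, the variances are distinct exactly when the $s_j$ are.
\end{prop}

\begin{proof}
Lemma~\ref{lem:norm} gives $\norm{z_j}=1$, so $T=d$. The derivation of
\eqref{eq:balance} did not use distinctness, and it gives both orthogonality
relations for each pair with $v_j\ne v_k$. If $v_j=v_k$ with $j\neq k$, replace
$z_j,z_k$ by $(z_j\pm z_k)/\sqrt2$ and $m_j,m_k$ by $(m_j\pm m_k)/\sqrt2$. This
preserves $\Xh$, $J$ and $T$, so the result is a minimizer and has unit latent
columns. Hence $\ip{z_j}{z_k}=0$, and $\ip{m_j}{m_k}=0$ by \eqref{eq:balance}.

Thus \eqref{eq:svd} is an SVD with $s_j=\norm{m_j}$, and the diagonal case of
\eqref{eq:balance} reads $d\,v_js_j^2=J$. Finally, $\sigma_{ij}^2$ does not depend
on $i$. Otherwise, replacing it by its geometric mean over $i$ would keep the
constraint and lower $v_j$.
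\end{proof}

\paragraph{Remark.}
Prescribing the noise \emph{and} requiring $\norm{z_j}=1$ gives a problem different
from \eqref{eq:problem}. Let $\rank\Xh=d$ and let the $v_j$ be distinct. If $V=I$ is
imposed too, as in the second stage of the original proof, conclusion (ii) persists.
The columns $u_j$ of $U$ may then be any orthonormal basis of the row space of $\Xh$,
and $\Xh u_j=\norm{m_j}z_j$ gives $J=\sum_jv_j\norm{\Xh u_j}^2$. Rotating $u_j,u_k$
in their plane, as in \citet{brockett}, shows that
$(v_j-v_k)\ip{\Xh u_j}{\Xh u_k}=0$ at a minimizer, so \eqref{eq:svd} is again an SVD.

If $V$ is left free in this variant, conclusion (i) is false. In singular bases, take
$\Xh=\diag(3,1)$ and $(v_1,v_2)=(2,3)$. Every decoder with orthogonal columns has
$J=20+\norm{\Xh u_2}^2\ge21$, whereas $z_{1,2}=(\sqrt3,\pm1)^\top/2$ and $m_j=2z_j$
give $J=20$.

\end{document}
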